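# A Square-Root Law for Safe Backstepping with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping transfers a safety guarantee from a top-level model to a cascade, but it does not say how much input the transfer requires. We determine the worst-case order of this input for a control-affine top-level model with bounded $C^2$ data and compact convex input limits, followed by $r$ integrators. Suppose the top level can be kept in a closed set against disturbances of size $\delta$, by inputs of any regularity. Then from every point of that set, with suitably initialized integrators, the cascade can be kept within distance $\varepsilon$ of it forever with peak input $O(\min\{\varepsilon,\sqrt\delta\}^{-r})$. This order is optimal in both parameters. The existence proof rests on a result of independent interest: sample-and-hold and spline inputs of step $\tau$ reproduce finite-time reachable sets to accuracy $O(\tau^2)$, with no commutativity or controllability assumption. For smooth data, input limits with nonempty interior, and a compact set certified by a Control Barrier Function with margin $\delta$, we also construct a barrier function for the cascade that needs input $O(\delta^{-r/2})$ and no clearance.

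## I. Introduction

Safety requirements for complex systems are commonly enforced on a simplified top-level model, often through Control Barrier Functions (CBFs) [1]. The CBF backstepping of Taylor, Ong, Molnar and Ames [2] carries such a design down a cascade to the physical input. Later work covers reduced-order models [3], unmatched disturbances [4], time-scale separation [5] and general layered architectures [6]. These methods start from a regular top-level controller and require the lower layers to follow it closely.

With bounded actuators, this requirement has a price. The simulations in [2] show that a more conservative top-level design lowers the peak input, and smooth top-level design remains an active topic [7]. We ask for the best possible exchange rate between conservatism and input. A chain of $r$ integrators with peak input $U$ needs time $\tau\sim U^{-1/r}$ to execute a switch, while a top-level model near the limit of its authority may have to switch abruptly and often. Filtering its input at scale $\tau$ acts in general like a disturbance of order $\tau$. A margin $\delta$ then calls for $U\sim\delta^{-r}$.

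The obstacle to doing better is that fast switching produces motion along Lie brackets, which filtering destroys. The same obstacle arises when reachable sets are approximated with piecewise constant inputs. Veliov proved second-order accuracy for strongly convex, linear and commutative systems [8]–[10], and estimates better than first order under further conditions [11]. Krastanov and Veliov [12] treated two noncommuting fields by parameterizing their iterated integrals, rather than by holding the input constant. To our knowledge, second-order accuracy for general control-affine systems has remained open.

This paper shows that the lost bracket motion can always be regenerated slowly, so that a margin of order $\tau^2$ suffices. Section III treats the setting of [2], where a smooth top-level CBF is available. Section IV proves the general second-order approximation theorem. Our main result, in Section V, lifts any closed set with a margin to the cascade, without a top-level CBF or controller. Section VI shows that plain averaging misses this rate and that no method can improve it.

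## II. Background

### A. Cascades and Safety Margins

Consider the top-level model

$$\dot x=f(x)+g(x)\xi,\qquad x\in\mathbb R^n,\quad \xi\in\Xi, \tag{1}$$

where $\Xi\subset\mathbb R^p$ is nonempty, compact and convex. Throughout, $f$ and $g$ are $C^2$ and are bounded together with their first two derivatives. For compact safe sets, boundedness can be arranged by a cutoff. The cascade is

$$\dot x=f(x)+g(x)\xi,\qquad \xi^{(r)}=u, \tag{2}$$

with state $(x,\xi,\dots,\xi^{(r-1)})$ and $r\ge1$. It must also respect $\xi\in\Xi$.

**Definition 1** (*Margin*). A closed set $S\subset\mathbb R^n$ has *margin* $\delta$ if, for each $x_0\in S$ and each constant $w$ with $|w|\le\delta$, some measurable input with values in $\Xi$ keeps the solution of
$$\dot x=f(x)+g(x)\xi+w,\qquad x(0)=x_0,$$
in $S$ for all $t\ge0$.

The input may depend on $w$, so this is weaker than invariance under unknown disturbances. If $S=\{h_0\ge0\}$ and zero is a regular value of $h_0$, it amounts to $\max_{\xi\in\Xi}\dot h_0\ge\delta|\nabla h_0|$ on $\partial S$ [13].

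### B. Tools

We use four classical results.

**(F1) Necklace splitting** [14]. Given $N$ integrable real functions on an interval and an integer $m$, the interval can be cut at no more than $2N(m-1)$ points and the pieces sorted into $m$ sets, each carrying $1/m$ of every integral. This is Alon's theorem applied to positive and negative parts.

**(F2) John's theorem** [15]. If $Z=-Z\subset\mathbb R^n$ is compact and convex, there are an orthonormal basis $b_j$ and numbers $a_j\ge0$ such that $\pm a_jb_j\in Z$ and $|b_j^\top z|\le\sqrt n\,a_j$ for all $z\in Z$.

**(F3) Poincaré–Miranda theorem** [16]. A continuous map $E:[-1,1]^k\to\mathbb R^k$ with $\pm E_j\ge0$ on each face $c_j=\pm1$ has a zero.

**(F4) Landau–Kolmogorov inequality** [17]. On $[0,\infty)$,
$$\|\dot\xi\|_\infty\le C_r\|\xi\|_\infty^{1-1/r}\|\xi^{(r)}\|_\infty^{1/r}.$$

## III. Input-Bounded CBF Backstepping

In this section the safe set $\mathcal C_0=\{h_0\ge0\}$ is certified by a smooth function. For $\alpha>0$, define
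$$\ell(x,\xi)=Dh_0(x)\big(f(x)+g(x)\xi\big)+\alpha h_0(x).$$
We show that a margin $\delta$ buys a top-level controller that varies only on the length scale $\sqrt\delta$. We then subtract a quadratic tracking error from $h_0$, as in [2].

**Theorem 1.** *Let $f,g,h_0$ be smooth, let $\mathcal C_0$ be compact, and let $\Xi$ have nonempty interior. Suppose $\delta\in(0,1]$ and $\max_{\xi\in\Xi}\ell(x,\xi)\ge\delta$ whenever $\operatorname{dist}(x,\mathcal C_0)\le1$. Then there are a smooth function $h$ and a smooth controller $u=k$ for (2) such that $\mathcal C=\{h\ge0\}$ projects onto $\mathcal C_0$ and, on $\mathcal C$,*
$$\xi\in\Xi,\qquad |k|\le C\delta^{-r/2},\qquad \dot h\ge-\alpha h+\delta/2 .$$
*The constant $C$ depends only on $n,r,\alpha,\Xi$ and bounds on $f,g,h_0$ and finitely many of their derivatives on this neighborhood.*

*Proof.* Let $\rho=c\sqrt\delta$, with $c\le\min\{1/2,1/\alpha\}$ small. Consider a ball of radius $\rho$ and center $\bar x$ that meets $\mathcal C_0$. For $|y|\le\rho$, the value $\ell(\bar x+y,\xi)$ differs from $\ell(\bar x,\xi)+D_x\ell(\bar x,\xi)y$ by at most $C\rho^2\le\delta/8$. The latter expression is affine in each of $y$ and $\xi$. The minimax theorem therefore gives a single $\zeta\in\Xi$ with $\ell(\cdot,\zeta)\ge3\delta/4$ on the whole ball.

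Blend these values with a partition of unity on a grid of scale $\rho$. This gives $k_0:\mathbb R^n\to\Xi$ with $|D^jk_0|\le C_j\rho^{-j}$ and $\ell(x,k_0(x))\ge3\delta/4$ on $\mathcal C_0$. Move $k_0$ toward a fixed interior point of $\Xi$ by a small multiple of $\delta$. Then, for some $c_1>0$ and all $x\in\mathcal C_0$,
$$|\xi-k_0(x)|\le c_1\delta\implies \xi\in\Xi\ \text{ and }\ \ell(x,\xi)\ge\delta/2. \tag{3}$$

Put $e=\xi-k_0(x)$ and $\eta=(e,\rho\dot e,\dots,\rho^{r-1}e^{(r-1)})$, with derivatives taken along (2). Then $(x,\eta)$ are global coordinates. Choose
$$k=\frac{d^r}{dt^r}k_0(x)+\rho^{-r}K\eta,$$
with $K$ such that $\rho\dot\eta=A\eta$ and all eigenvalues of $A$ equal $-1$. Take $P\succeq I$ with $A^\top P+PA\preceq-P$, and a positive upper bound $H$ for $h_0$. Set
$$h=h_0-\frac{H}{(c_1\delta)^2}\,\eta^\top P\eta .$$
The set $\mathcal C$ projects onto $\mathcal C_0$, and $|\eta|\le c_1\delta$ on it. Hence (3) and $1/\rho\ge\alpha$ give $\xi\in\Xi$ and $\dot h\ge-\alpha h+\delta/2$.

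Finally, suppose $\xi^{(i)}=O(\rho^{-i})$ for $i<j$. Then $x^{(i)}=O(\rho^{1-i})$ for $1\le i\le j$, and the chain rule gives $\frac{d^j}{dt^j}k_0(x)=O(\rho^{-j})$. Since $\eta$ is bounded, $\xi^{(j)}=O(\rho^{-j})$. Induction up to $j=r$ bounds $k$. ∎

**Remark 1.** The minimax step relies on third derivatives of $h_0$. Maximal safe sets generally lack this regularity, and a set with a margin may admit no continuous safe controller (Example 2). For such sets we work with trajectories.

## IV. Second-Order Approximation by Slow Inputs

In this section we replace an arbitrary top-level input by a slow one. A *blending family of width* $\tau$ on $[0,T]$ is a finite collection of measurable functions $\psi_l\ge0$ with $\sum_l\psi_l=1$ and $\int\psi_l>0$, each vanishing outside an interval of length $\tau$. Examples are the indicators of a mesh, B-splines and smooth partitions of unity.

**Theorem 2.** *Fix $T>0$. For every blending family of width $\tau$ and every solution $x$ of (1) on $[0,T]$ with measurable input, there are points $\zeta_l\in\Xi$ such that the solution $\tilde x$ from $x(0)$ with input $\sum_l\psi_l\zeta_l$ satisfies*
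$$\max_{[0,T]}|\tilde x-x|\le C\tau,\qquad |\tilde x(T)-x(T)|\le C\tau^2 .$$
*The constant $C$ depends only on $n,p,\Xi,T$ and the bounds on $f$ and $g$.*

The proof confines the error of averaging to a convex set $Z$ of bracket motions, up to $O(\tau^2)$. We then show that stretching the input in time before averaging can generate a large multiple of $Z$, while displacing the state by only $O(\tau)$.

Let $d=p+1$. For $a=(a_0,a')\in\mathbb R^d$ write $X_a=a_0f+ga'$ and $[X_a,X_b]=DX_bX_a-DX_aX_b$. Put $v(t)=(1,\xi(t))$, so that $\dot x=X_v(x)$, and let $V=\max_{\xi\in\Xi}|(1,\xi)|$. Let $\Phi$ be the transition matrix of $DX_{v(t)}(x(t))$, and define
$$G(t)a=\Phi(T,t)X_a(x(t)),\qquad B(t)(a,b)=\Phi(T,t)[X_a,X_b](x(t)).$$
Both are bounded and Lipschitz in $t$, the form $B$ is antisymmetric, and $\dot Ga=B(v,a)$. Constants in $O(\cdot)$ depend only on the data listed in Theorem 2.

Our first lemma is an expansion based on Goh's change of variables [18].

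**Lemma 1.** *Let $y:[0,T]\to\mathbb R^d$ be Lipschitz, with $y(0)=0$, $|y|\le\epsilon$ and $|\dot y|\le3V$. The solution of $\dot{\hat x}=X_{v+\dot y}(\hat x)$ from $x(0)$ satisfies $\hat x-x=O(\epsilon)$ and*
$$\hat x(T)-x(T)=\int_0^TG\dot y\,dt+\frac12\int_0^TB(y,\dot y)\,dt+O(\epsilon^2). \tag{4}$$

*Proof.* Let $\Delta=\hat x-X_y(\hat x)-x$. Then
$$\dot\Delta=X_v(\hat x)-X_v(x)-DX_y(\hat x)X_{v+\dot y}(\hat x).$$
Gronwall's inequality gives $\Delta=O(\epsilon)$, and hence $\hat x-x=O(\epsilon)$. Expanding at $x(t)$ yields
$$\dot\Delta=DX_v\Delta+[X_y,X_v]+\tfrac12[X_y,X_{\dot y}]-\tfrac12\big(DX_yX_{\dot y}+DX_{\dot y}X_y\big)+O(\epsilon^2).$$
Apply variation of constants. The symmetric term is a combination of the derivatives $\frac{d}{dt}(y_iy_j)$ with Lipschitz coefficients, so it contributes $O(\epsilon^2)$ after integration by parts. Finally,
$$\hat x(T)-x(T)=\Delta(T)+G(T)y(T)+O(\epsilon^2),$$
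and $G(T)y(T)+\int B(y,v)=\int G\dot y$. ∎

For integers $k\ge0$ with $4k\tau<T$, let $I_k=[4k\tau,4k\tau+8\tau]\cap[0,T]$ and $B_k=B(4k\tau)$. Any two times within $4\tau$ of each other share a cell, and cells of equal parity have disjoint interiors. Define
$$Z=\Big\{\sum_k\iint_{I_k^2}\kappa_k(t,t')\,B_k\big(v(t),v(t')\big)\,dt\,dt'\ :\ |\kappa_k|\le1\Big\}, \tag{5}$$
where the $\kappa_k$ are measurable. This set is symmetric and convex, and it is compact by weak-* compactness. Its diameter can be of order $\tau$.

Call a measurable function $\varphi:[0,T]\to[-\frac12,\frac12]$ a *stretch* if
$$\int_0^T\varphi\,dt=0,\qquad\int_0^T\varphi\,Gv\,dt=0. \tag{6}$$
A stretch defines a bi-Lipschitz bijection $\theta$ of $[0,T]$, a displacement $s$, and points $\zeta_l\in\Xi$:
$$\theta(t)=t+\int_0^t\varphi,\qquad s(t)=\int_0^t\varphi v,\qquad \zeta_l=\frac{\int\psi_l\cdot(\xi\circ\theta^{-1})}{\int\psi_l}. \tag{7}$$

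**Lemma 2.** *Let $\varphi$ be a stretch and $\epsilon=\tau+\max|s|$. The solution $\tilde x$ with input $\sum_l\psi_l\zeta_l$ satisfies $\tilde x-x=O(\epsilon)$ and*
$$\tilde x(T)-x(T)\in\frac12\int_0^TB(s,\dot s)\,dt+3Z+O(\epsilon^2).$$

*Proof.* Put $\omega_l=(1+\varphi)\,\psi_l\circ\theta$ and
$$q(t,t')=\sum_l\frac{\omega_l(t)\omega_l(t')}{\int\omega_l}.$$
This kernel is symmetric and nonnegative, vanishes for $|t-t'|>2\tau$, and satisfies $\int q(t,t')dt'=1+\varphi(t)$. The curve $\hat x=\tilde x\circ\theta$ solves $\dot{\hat x}=X_{\tilde v}(\hat x)$ with $\tilde v(t)=\int q(t,t')v(t')dt'$.

We have $\tilde v=v+\dot s+\dot e$, where
$$e(t)=\int\eta(t,t')v(t')\,dt',\qquad \eta(t,t')=\int_0^tq(t'',t')\,dt''-(1+\varphi(t'))\mathbf 1_{t'\le t}.$$
Here $|\eta|\le3/2$, and $\eta=0$ for $|t-t'|>2\tau$. Thus $e=O(\tau)$, and also $e(0)=e(T)=0$.

Apply Lemma 1 with $y=s+e$. Since $\theta(t)-t$ is a component of $s$, we get $\tilde x-x=O(\epsilon)$. By (6), $\int G\dot s=0$. Integration by parts gives
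$$\int G\dot e=\int B(e,v),\qquad \int B(s,\dot e)=\int B(e,\dot s)+O(\epsilon^2).$$
Therefore (4) becomes
$$\tilde x(T)-x(T)=\frac12\int B(s,\dot s)+\frac12\int B\big(e,(1+\varphi)v+\tilde v\big)+O(\epsilon^2).$$

Insert the integral formulas for $e$ and $\tilde v$ in the second term. Only pairs $(v(t'),v(t''))$ with $|t'-t''|\le4\tau$ occur. Assign each pair to a cell $I_k$ containing both times, and replace $B(t)$ by $B_k$. The total error is $O(\tau^2)$. The coefficient of the pair is then
$$\frac12\eta(t'',t')(1+\varphi(t''))+\frac12\int\eta(t,t')q(t,t'')\,dt,$$
which has modulus at most $9/4$. The resulting vector lies in $3Z$. ∎

Generating brackets by loops is classical [18], [19]. Here the loops may only use multiples of the current input $v(t)$, and they must stay within distance $O(\tau)$. We meet both demands by letting the area to be generated drive the rotation of an orthogonal frame. Constants in $O_M(\cdot)$ may also depend on $M$.

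**Lemma 3.** *Let $M\ge4V$ and $z\in Z$. There are $2d$ Lipschitz curves $\sigma^\nu:[0,T]\to\mathbb R^d$ with $\dot\sigma^\nu=\varphi^\nu v$, $|\varphi^\nu|\le\frac12$ and $|\sigma^\nu|\le2M\tau$, such that*
$$\sum_\nu\int_0^TB(\sigma^\nu,\dot\sigma^\nu)\,dt\in\frac{M}{32V}\,z+d\cdot Z+O_M(\tau^2).$$

*Proof.* Represent $z$ by kernels $\kappa_k$ as in (5), and denote the $k$-th summand by $z_k$. With $\beta=1/(64MV)$, define the antisymmetric matrices
$$A_k=\frac{\beta}{\tau^2}\iint_{I_k^2}\kappa_k(t,t')\big(v(t')v(t)^\top-v(t)v(t')^\top\big)\,dt\,dt'.$$
Then $\|A_k\|\le128\beta V^2\le\frac12$. Let $S_k=(I+A_k^2)^{1/2}$ and $R_k=S_k+A_k$. The matrix $R_k$ is orthogonal, and $R_k-I=A_kN_k$, where $N_k=I+A_k(I+S_k)^{-1}$ has norm at most 2.

For $|\sigma|=M\tau$ it follows that $(R_k-I)\sigma=\int_{I_k}\varphi v\,dt$, where
$$\varphi(t)=\frac{\beta}{\tau^2}\int_{I_k}\big(\kappa_k(t',t)-\kappa_k(t,t')\big)\,v(t')^\top N_k\sigma\,dt'. \tag{8}$$
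Moreover, $|\varphi|\le32\beta MV=\frac12$.

We build one curve for each parity and each standard basis vector. Start at $M\tau$ times that vector. On every cell of the chosen parity use (8), with $\sigma$ the value at the start of the cell. Elsewhere set $\varphi=0$. Crossing $I_k$ multiplies the curve by $R_k$. Hence the $d$ curves of one parity enter each of their cells as $M\tau$ times an orthonormal frame $(o_i)$, and $|\sigma^\nu|\le(M+4V)\tau\le2M\tau$.

Replace $B$ by $B_k$ on each cell, at total cost $O_M(\tau^2)$. A curve entering $I_k$ at $\sigma$ then contributes
$$B_k(\sigma,R_k\sigma)+\iint_{I_k^2,\ t<t'}\varphi(t)\varphi(t')\,B_k\big(v(t),v(t')\big)\,dt\,dt'.$$
For each curve, the double integrals add up to an element of $\frac14Z$. Now sum the first term over the frame. The symmetric part $S_k$ drops out because $B_k$ is antisymmetric, which leaves
$$M^2\tau^2\sum_iB_k(o_i,A_ko_i)=2\beta M^2z_k=\frac{M}{32V}\,z_k .$$
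Summing over $k$ completes the proof. ∎

Lemma 3 controls a sum over several curves, and these curves need not satisfy (6). We obtain a single stretch by sharing time among them, with a number of cuts independent of $\tau$.

*Proof of Theorem 2.* Take $a_j,b_j$ from (F2). Apply Lemma 3 to each $z=\varsigma a_jb_j$, with $\varsigma=\pm1$, to obtain $\sigma^{j\varsigma\nu}$ and $\varphi^{j\varsigma\nu}$. Apply (F1) with $m=8nd$ to all components of
$$\varphi^{j\varsigma\nu},\qquad \varphi^{j\varsigma\nu}Gv,\qquad B(\sigma^{j\varsigma\nu},\dot\sigma^{j\varsigma\nu}).$$
Label the $m$ resulting sets $J_{j\varsigma\nu\iota}$, with $\iota=\pm1$. The number of pieces is bounded in terms of $n$ and $d$. For $c\in[-1,1]^n$, define
$$\varphi_c=\iota\sqrt{\max\{\varsigma c_j,0\}}\ \varphi^{j\varsigma\nu}\qquad\text{on }J_{j\varsigma\nu\iota}.$$
The contributions of $\iota=1$ and $\iota=-1$ to (6) cancel, so $\varphi_c$ is a stretch.

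On each piece, its displacement has the form $s=\lambda\sigma^{j\varsigma\nu}+\bar s$, with constants $|\lambda|\le1$ and $\bar s$. Since there are boundedly many pieces, $s$ and $\bar s$ are $O_M(\tau)$. Integration by parts then shows that $\int B(\bar s,\dot\sigma^{j\varsigma\nu})=O_M(\tau^2)$ on each piece. Equal splitting and Lemma 3 now give
$$\frac12\int_0^TB(s,\dot s)\,dt\in\Lambda\sum_jc_ja_jb_j+Z+O_M(\tau^2),\qquad\Lambda=\frac{M}{32Vm}.$$

Fix $M$ so that $\Lambda=4\sqrt n+1$. Let $\tilde x_c$ be the solution associated with $\varphi_c$, and put $E_j(c)=b_j^\top(\tilde x_c(T)-x(T))$. By Lemma 2 and (F2),
$$|E_j(c)-\Lambda c_ja_j|\le4\sqrt n\,a_j+C_1\tau^2. \tag{9}$$

The map $E$ is continuous. Indeed, the maps $\theta^{-1}$ are uniformly bi-Lipschitz and depend continuously on $c$ in the uniform norm. Approximating $\xi$ in $L^1$ by continuous functions shows that the points $\zeta_l$ in (7) depend continuously on $c$.

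Set $c_j=0$ whenever $a_j<C_1\tau^2$. For these indices, (9) gives $|E_j|\le\Lambda C_1\tau^2$. For every other index, (9) gives $\pm E_j\ge0$ when $c_j=\pm1$. By (F3), all these remaining components vanish at some $c$. For this $c$ we have $\tilde x_c(T)-x(T)=O(\tau^2)$, and Lemma 2 gives $\tilde x_c-x=O(\tau)$. ∎

**Corollary 1.** *On any mesh of $[0,T]$ with steps at most $\tau$, the set reachable by (1) at time $T$ with piecewise constant inputs is within Hausdorff distance $C\tau^2$ of the full reachable set. In particular, sample-and-hold changes the optimal value of any Lipschitz terminal cost by $O(\tau^2)$.*

**Remark 2.** The exponent 2 is optimal. For the double integrator with $|\xi|\le1$, the quantity $\int_0^T(t-t_0)\xi\,dt$ is an affine function of the endpoint. If $t_0$ is the midpoint of a step of length $\tau$, holding the input lowers its maximum by $\tau^2/4$.

## V. Safe Backstepping without a Top-Level Controller

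In this section we pass to infinite horizons. The error of order $\tau$ in Theorem 2 does not accumulate, so clearance can absorb it. Only the error of order $\tau^2$ is charged to the margin.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1]$, and let the closed set $S$ have margin $\delta$. For every $x_0\in S$ there are $\xi_0\in\Xi$ and a smooth input $u$ such that the solution of (2) from $(x_0,\xi_0,0,\dots,0)$ satisfies, for all $t\ge0$,*
$$\xi(t)\in\Xi,\qquad \operatorname{dist}(x(t),S)\le\varepsilon,\qquad |u(t)|\le C\min\{\varepsilon,\sqrt\delta\}^{-r}.$$
*The constant $C$ depends only on $n,p,r,\Xi$ and the bounds on $f$ and $g$. In particular, it does not depend on $S$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $f+g\xi$ for all $\xi\in\Xi$. Put $T=1/(4L)$, and let $T/\tau$ be an integer. Fix a smooth nondecreasing function $\chi$ with $\chi(t)=0$ for $t\le-1/4$ and $\chi(t)+\chi(-t)=1$. We use
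$$\xi(t)=\zeta_0+\sum_{l\ge1}(\zeta_l-\zeta_{l-1})\,\chi(t/\tau-l),\qquad\zeta_l\in\Xi. \tag{10}$$
This signal stays in $\Xi$, is constant near $t=0$, and satisfies $|\xi^{(r)}|\le C\tau^{-r}$. On a window $[kT,(k+1)T]$, with the ramps at its two ends replaced by jumps, it is given by a blending family of width $3\tau/2$.

We choose the $\zeta_l$ one window at a time. Let $\hat x_k$ be the state at time $kT$ produced by the earlier choices, with the ramp at $kT$ replaced by a jump. Thus $\hat x_0=x_0$. We claim that
$$\operatorname{dist}(\hat x_k,S)\le2C_2\tau^2 \tag{11}$$
for all $k$, where $C_2$ is specified below, provided $2C_2\tau^2\le\delta T$.

Assume (11) for $k$, and measure time from $kT$. Let $\bar x(0)$ be a point of $S$ nearest to $\hat x_k$, and put $w=(\hat x_k-\bar x(0))/T$. Then $|w|\le\delta$, so some input keeps the disturbed solution $\bar x(t)$ in $S$. Let $x^*(t)$ be the undisturbed solution from $\hat x_k$ with the same input. The difference $\Delta=x^*-\bar x$ satisfies
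$$|\Delta(t)-(1-t/T)\Delta(0)|\le\tfrac14\max_{[0,T]}|\Delta| .$$
Hence $\max|\Delta|\le\frac43|\Delta(0)|$ and $|\Delta(T)|\le\frac13|\Delta(0)|$.

Choose the $\zeta_l$ on this window by applying Theorem 2 to $x^*$. For $k\ge1$, now restore the ramp at $kT$. This alters the input on an interval of length $\tau/2$ and preserves its integral there. Over such an interval the state increment is $f\tau/2+g\int\xi+O(\tau^2)$, with $f$ and $g$ evaluated at the initial point. The state therefore changes by $O(\tau)$ during the ramp and by $O(\tau^2)$ on the rest of the window. Consequently,
$$\operatorname{dist}(\hat x_{k+1},S)\le\tfrac13\operatorname{dist}(\hat x_k,S)+C_2\tau^2,$$
where $C_2$ collects the errors of Theorem 2 and of the ramp. This proves (11).

The same estimates give $\operatorname{dist}(x(t),S)\le C_3\tau$ for all $t$. Taking $\tau$ comparable to a sufficiently small multiple of $\min\{\varepsilon,\sqrt\delta\}$ completes the proof. ∎

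**Remark 3.** Suppose the $\varepsilon$-neighborhood of $S$ lies in a constraint set $\mathcal C_0$. The union of the trajectories in Theorem 3 is then a controlled invariant set of the input-bounded cascade, and its projection contains $S$ and lies in $\mathcal C_0$. As in [2], the lower layers must be initialized suitably.

**Remark 4.** The signal (10) does not depend on $r$. It therefore also covers chains of different lengths: a component driven through $r_i$ integrators needs input $O(\min\{\varepsilon,\sqrt\delta\}^{-r_i})$.

## VI. Examples

We give two examples, one on the failure of averaging and one on optimality. In both, the vector fields may be cut off outside the region considered so that they are bounded.

**Example 1.** Consider the nonholonomic integrator
$$\dot x_1=\xi_1,\qquad\dot x_2=\xi_2,\qquad\dot x_3=x_1\xi_2-x_2\xi_1,$$
started at the origin, with $\Xi$ the unit disc and $T/\tau$ an integer. The input $(\cos(2\pi t/\tau),\sin(2\pi t/\tau))$ gives $x_3(T)=T\tau/(2\pi)$. Its averages over steps of length $\tau$ vanish, so averaging alone commits an error of order $\tau$. Theorem 2 recovers this motion through slower and wider loops.

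**Example 2.** Consider, with $\Xi=[-1,1]^2$ and on the region $|x_2|\le3$,
$$\dot x_1=1,\qquad\dot x_2=x_2+\xi_1\sin x_1,\qquad\dot x_3=\xi_2. \tag{12}$$
Let $W(a)=\int_0^\infty e^{-t}|\sin(a+t)|\,dt$. Then $1/4<W\le1$ and $W'=W-|\sin|$. For $\delta\le1/8$, define
$$S_\delta=\{x:\ |x_2|\le W(x_1)-2\delta,\ \ x_3=|x_1|/2\}.$$

**Theorem 4.** *The set $S_\delta$ has margin $\delta$ for (12). For each $r$ there is $c>0$ such that the following holds for all sufficiently small $\varepsilon,\delta>0$. Every solution of (2) with $x(0)=(-1,\,W(-1)-2\delta,\,1/2)\in S_\delta$ that keeps $\xi\in\Xi$ and $\operatorname{dist}(x,S_\delta)\le\varepsilon$ for all $t\ge0$ satisfies*
$$\|u\|_\infty\ge c\min\{\varepsilon,\sqrt\delta\}^{-r},$$
*however the integrators are initialized.*

*Proof.* Given $|w|\le\delta$, put $b=W(x_1)-2\delta>0$ and use
$$\xi_1=-\frac{x_2}{b}\operatorname{sign}(\sin x_1),\qquad \xi_2=\frac{1+w_1}{2}\operatorname{sign}(x_1)-w_3 .$$
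The second input is admissible and preserves $x_3=|x_1|/2$. At $x_2=b$ we have $\dot x_2-\dot b=-2\delta+w_2-W'w_1\le0$, and the case $x_2=-b$ is symmetric. Comparison for this linear equation gives $|x_2|\le b$. Thus $S_\delta$ has margin $\delta$.

Now take a solution of the cascade as in the statement, so that $x_1=t-1$. We may assume $u$ is bounded. Let $\lambda=\|\dot\xi\|_\infty$. Since $x_2$ stays bounded,
$$x_2(0)=-\int_0^\infty e^{-t}\xi_1(t)\sin(t-1)\,dt,$$
and hence
$$2\delta=\int_0^\infty e^{-t}\big(|\sin(t-1)|+\xi_1(t)\sin(t-1)\big)\,dt .$$
The integrand is nonnegative. On one side of $t=1$, determined by the sign of $\xi_1(1)$, it is at least $\frac12e^{-2}|\sin(t-1)|$ for $|t-1|\le\min\{1,1/(2\lambda)\}$. For small $\delta$, this forces $\lambda\ge c'\delta^{-1/2}$.

Next, $\big|x_3-|x_1|/2\big|\le2\varepsilon$ at all times. The second difference of $x_3$ at $t=1$ with step $16\varepsilon$ is therefore at least $8\varepsilon$. It is also at most $\lambda(16\varepsilon)^2$, so $\lambda\ge1/(32\varepsilon)$.

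By (F4), $\lambda\le C\|u\|_\infty^{1/r}$. Combining the three bounds proves the claim. ∎

## VII. Conclusion

We have shown that lifting a top-level safe set through $r$ integrators requires, in the worst case, peak input of order exactly $\min\{\varepsilon,\sqrt\delta\}^{-r}$, where $\delta$ is the margin and $\varepsilon$ the clearance. The same argument gives second-order accuracy of sample-and-hold inputs for control-affine systems with bounded $C^2$ data and compact convex input limits. The general result asserts that safe inputs exist, and we obtain a smooth CBF and feedback only in the setting of Theorem 1. Open questions include computing the stretch efficiently, treating nonlinear lower layers, and finding the optimal clearance for a smooth constraint that is not itself a CBF.
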